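# Sum-of-Squares Approximation of Discrete Points in the Hausdorff Metric with Application to One-Class Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** When does the $L^1$-optimal polynomial sublevel set around a finite set of points stay close to those points? The Sum-of-Squares (SOS) program that computes this set on a ball in $\mathbb R^n$ is known to converge in volume, which does not exclude components far from the data. We show that the degree needed to exclude them for every set of $N$ points has exact order $N^2$ if $n=1$, and $N^{1/2+1/n}$ if $n\ge2$. If the points lie on a fixed semialgebraic set of dimension less than $n/2$, the Hausdorff error at degree $d$ is $O(1/d)$ however many points there are, and the threshold $n/2$ is sharp. Finally, we show that reweighting the objective, with the constraints unchanged, gives the optimal uniform error $O(1/d)$ for all data sets.

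## I. Introduction

Attractors, regions of attraction and reachable sets are often known only through simulated points. It is convenient to replace such a point cloud by one polynomial inequality. This is a one-class classification problem: the inequality must accept every data point, and should reject points far from the data.

Let $\Lambda$ be the closed unit ball of $\mathbb R^n$ and let $X=\{x_i\}_{i=1}^N\subset\Lambda$. Jones [1] approximates $X$ by $X_d:=\{x\in\Lambda:J_d^*(x)\le0\}$, where

$$
\begin{aligned}
J_d^*\in\ &\arg\max_{J\in\mathbb R_d[x]}\int_\Lambda J(x)\,dx\quad\text{such that}\\
&J(x_i)\le0\ \text{ for }1\le i\le N,\\
&1-J-s_0\,(1-|x|^2)\in\Sigma^d,\qquad s_0\in\Sigma^d .
\end{aligned}\tag{1}
$$

The constraints at the data are strict in [1]. We close them so that the maximum is attained, which does not change its value. The goal of this paper is to determine when $X_d$ is close to $X$ in the Hausdorff metric.

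Programs of this type go back to the volume computations of Henrion, Lasserre and Savorgnan [2]. Dabbene, Henrion and Lagoa [3] used them to approximate sets, with convergence in volume, and to reconstruct sets from samples. Jones proves that Opt. (1) converges in volume, and points out that his Hausdorff theorem does not apply to it because the indicator function of $X$ is discontinuous. For a finite set, convergence in volume says that $X_d$ is small but not where it is.

Hausdorff guarantees are known for a different estimator, obtained by thresholding the Christoffel function [4]. Vu, Bachoc and Pauwels [5] obtain the rate $d^{-1+\varepsilon}$ for it, assuming random samples, a smooth support and a tuned threshold. We know of no earlier Hausdorff guarantee for Opt. (1).

The main contributions of this paper are the following. Each concerns every optimal solution.

- The degree needed to guarantee a fixed Hausdorff accuracy for all sets of $N$ points has **exact order $N^{\kappa}$**, where $\kappa=2$ for $n=1$ and $\kappa=\frac12+\frac1n$ for $n\ge2$ (Thm. 1).
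- For data on a semialgebraic set of dimension $s$, the error is $O(1/d)$ uniformly in the data **when $s<n/2$**. For each $s\ge n/2$ it need not tend to zero (Thm. 2).
- An explicit **reweighting of the objective** gives error $O(1/d)$ uniformly over all data sets, and no polynomial sublevel set achieves a better uniform rate (Thm. 3).

Counting coefficients would suggest that degree $N^{1/n}$ is enough. In fact the exponent exceeds $1/2$ in every dimension. In the plane, the worst-case degree has the same order as that of the exact description $\prod_i|x-x_i|^2\le0$, and on the line it is larger.

Several of our tools are classical. We lift the ball to a sphere as in Xu [6]. The distant components come from focusing of a reproducing kernel, as in the Pinsky phenomenon [7], and our weights are a variant of Cesàro summation above the critical index [8]. Weighted kernels are used for other purposes in SOS optimization [9]. Lem. 2 combines an analogue of the support vector expansion [10] with Reimer's regularity argument for positive quadrature [11]. The use of Gauss rules in one-sided approximation is standard [12].

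### A. Application to Classification and Obstacle Avoidance

A point of $X_d$ far from $X$ is a false positive of the classifier. If $X$ samples an obstacle, it is a free configuration that a planner treats as blocked. The reweighted program excludes such points at a degree independent of $N$. In Cor. 1 we use it to obtain outer approximations of Minkowski sums that converge in the Hausdorff metric, where [1] gives convergence in volume.

## II. Notation

We write $|x|$ for the Euclidean norm, $D(y,X)$ for the distance from $y$ to $X$, and $D_H$ for the Hausdorff metric. Since $X\subset X_d$, we have $D_H(X_d,X)=\sup_{y\in X_d}D(y,X)$. The uniform probability measure on $\Lambda$ is $\mu$. The polynomials and the SOS polynomials of degree at most $d$ are $\mathbb R_d[x]$ and $\Sigma^d$. The Jacobi polynomials are $P_\ell^{(a,b)}$.

Throughout, $X$ is finite and nonempty, $d\ge2$ and $k:=\lfloor d/2\rfloor$. Positive constants $c,C$ may change from line to line. They depend only on $n$, on the integer $\delta$ introduced below, and on any parameter shown as a subscript. We write $f\asymp g$ if $cg\le f\le Cg$.

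Let $\mathbb S:=\{z=(x,w)\in\mathbb R^n\times\mathbb R^2:|z|=1\}$, with uniform probability measure $\sigma$, geodesic distance $\theta(z,z')$ and closed caps $B(z,r)$. For $A\subset\Lambda$ let $\tilde A:=\{(x,w)\in\mathbb S:x\in A\}$. The polynomials of degree at most $k$ on $\mathbb S$ form the space $\Pi_k$, of dimension $\asymp k^{n+1}$. It is the orthogonal sum of the spaces $\mathcal H_j$ of spherical harmonics, $0\le j\le k$. The reproducing kernel of $\mathcal H_j$ is $Z_j(z\cdot z')$, and the spherical Laplacian acts on $\mathcal H_j$ as multiplication by $-j(j+n)$.

## III. SOS Approximation of Discrete Points

### A. Lifting to the Sphere

Put $p:=1-J$. In Opt. (1) the polynomial $s_0(1-|x|^2)$ has even degree at most $d$. The SOS constraints therefore say exactly that

$$
p=\sum_iu_i^2+(1-|x|^2)\sum_iv_i^2,\qquad u_i\in\mathbb R_k[x],\quad v_i\in\mathbb R_{k-1}[x].\tag{2}
$$

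Thus Opt. (1) minimizes $\int p\,d\mu$ over such $p$ with $p\ge1$ on $X$, and $X_d=\{x\in\Lambda:p(x)\ge1\}$.

We regard functions of $x$ as functions on $\mathbb S$. We call the vector

$$U=(u_1,u_2,\dots,\ w_1v_1,w_2v_1,\ w_1v_2,w_2v_2,\dots)$$

a *factor* of $p$. Its components lie in $\Pi_k$, and $|U|^2=p$ on $\mathbb S$. The projection $(x,w)\mapsto x$ carries $\sigma$ to $\mu$, so $\int p\,d\mu=\int|U|^2d\sigma$.

### B. A Weighted Objective

For an integer $\delta\ge0$ define

$$
h_j:=\prod_{i=1}^{\delta}\left(1-\frac{j(j+n)}{(k+i)(k+i+n)}\right),\qquad 0\le j\le k .
$$

Then $0<h_j\le1$, and $h_j\ge2^{-\delta}$ for $j\le k/2$. For $f=\sum f_j\in\Pi_k$ with $f_j\in\mathcal H_j$, put $\|f\|_\delta^2:=\sum_jh_j^{-1}\int f_j^2\,d\sigma$. For vectors we sum over the components. Consider

$$
\min\ \|U\|_\delta^2\quad\text{over factors }U\text{ such that }p=|U|^2\ge1\text{ on }X.\tag{3}
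$$

For $\delta=0$ this is Opt. (1). For every $\delta$ it is a semidefinite program with the same constraints. Its objective is a weighted trace, with positive definite weights, of the two Gram matrices in Eq. (2). In particular, the minimum is attained.

The reproducing kernel of $(\Pi_k,\|\cdot\|_\delta)$ is $K(z\cdot z')$, where $K:=\sum_{j\le k}h_jZ_j$. We next bound it. The second case below describes a weaker focus at the antipode, which will determine the exponent in Thm. 1 for $n\ge3$.

**Lemma 1** (Kernel bound). *It holds that*

$$
|K(\cos\theta)|\le Ck^{n+1}\cdot
\begin{cases}
(1+k\theta)^{-n/2-1-\delta},&0\le\theta\le\pi/2,\\
k^{-1-\delta}\,\big(1+k(\pi-\theta)\big)^{-n/2},&\pi/2\le\theta\le\pi .
\end{cases}
$$

*Proof.* Let $\alpha:=(n-1)/2$. We claim that $K$ is a multiple of $P_k^{(\alpha+1+\delta,\alpha)}$. For $\delta=0$ this is [13, Eq. (4.5.3)].

Passing from $\delta=i-1$ to $\delta=i$ applies, up to a constant, the operator $\Delta+(k+i)(k+i+n)$, where $\Delta=(1-t^2)\partial_t^2-(n+1)t\partial_t$. For $f=P_k^{(\alpha+i,\alpha)}$, the Jacobi differential equation gives

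$$
\Delta f+(k+i)(k+i+n)f=i\big[(1+t)f'+(k+n+i)f\big]=i(k+n+i)P_k^{(\alpha+i+1,\alpha)}.
$$

The last equality follows term by term from

$$P_k^{(a,b)}(t)=(-1)^k\tbinom{k+b}{k}\,{}_2F_1\big(-k,k+a+b+1;b+1;\tfrac{1+t}2\big).$$

This proves the claim. Since $0<K(1)\le\dim\Pi_k$, the bound follows from Prop. 2(a) (found in the appendix). ∎

### C. The Structure of Optimal Solutions

We now show that an optimal factor is a superposition of kernels centered at the data, with coefficients that cannot concentrate. Let $\tau_i$ be the uniform probability measure on the circle $\{(x_i,w)\in\mathbb S\}$. This is a point mass if $|x_i|=1$.

**Lemma 2** (Kernel expansion). *Let $U$ solve Opt. (3). There is a measure $\lambda=\sum_i\lambda_i\tau_i$, with $\lambda_i\ge0$, such that $|U|=1$ on its support and, for all $z\in\mathbb S$,*

$$U(z)=\int K(z\cdot z')\,U(z')\,d\lambda(z'),\tag{4}$$

$$\lambda\big(B(z,1/k)\big)\le Ck^{-n-1}.\tag{5}$$

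*Proof.* The program is convex in the Gram matrices, and $p=2$ satisfies the data constraints strictly. Hence there are Lagrange multipliers $\lambda_i\ge0$, with $\lambda_i(p(x_i)-1)=0$, such that $U$ minimizes

$$\mathcal L(U'):=\|U'\|_\delta^2-\int|U'|^2d\lambda$$

over all factors $U'$. By homogeneity, $\mathcal L\ge0$ on factors and $\mathcal L(U)=0$.

**Part 1 of proof:** We show Eq. (4). Identify $w$ with a complex number. Using $|w|^2=1-|x|^2$, every $f\in\Pi_k$ can be written

$$
f=a_0(x)+\sum_{m\ge1}\big[\operatorname{Re}(w^m)a_m(x)+\operatorname{Im}(w^m)b_m(x)\big],\qquad \deg a_m,\deg b_m\le\deg f-m.\tag{6}
$$

The quadratic form $\mathcal L$ on $\Pi_k$ is invariant under rotations and reflections of $w$. So the different Fourier modes in Eq. (6) are $\mathcal L$-orthogonal, and $\mathcal L(w_1v)=\mathcal L(w_2v)$.

It follows that $\mathcal L$ is positive semidefinite on each of the modes $\mathbb R_k[x]$, $w_1\mathbb R_{k-1}[x]$ and $w_2\mathbb R_{k-1}[x]$, and that it vanishes on every component of $U$. Each component is therefore $\mathcal L$-orthogonal to its own mode, and hence to all of $\Pi_k$. Pairing it with the function $z'\mapsto K(z\cdot z')$ gives Eq. (4).

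**Part 2 of proof:** We show Eq. (5). Let $\ell:=\lfloor k/2\rfloor$ and $f\in\Pi_\ell$. By Eq. (6), the average of $f^2$ over rotations of $w$ is

$$a_0^2+\tfrac12\sum_{m\ge1}(1-|x|^2)^m(a_m^2+b_m^2).$$

This polynomial has a factor $U'$ with components in $\Pi_\ell$. Since $\lambda$ and $\sigma$ are invariant under these rotations,

$$\int f^2d\lambda=\int|U'|^2d\lambda\le\|U'\|_\delta^2\le2^\delta\int f^2d\sigma .$$

Take $f(z')=\sum_{j\le\ell}Z_j(z\cdot z')/\dim\Pi_\ell$. Then $|f|\le1=f(z)$ and $\int f^2d\sigma=1/\dim\Pi_\ell$. Bernstein's inequality on great circles (Prop. 3) gives $f\ge1/2$ on $B(z,1/k)$. Hence $\lambda(B(z,1/k))\le2^{\delta+2}/\dim\Pi_\ell$. ∎

Lem. 2 reduces upper bounds on $p$ to counting. Let $M(r)$ be the maximum, over $z\in\mathbb S$, of the number of caps of radius $1/k$ needed to cover $\tilde X\cap B(z,r/k)$. From now on, sums over $r$ run over the powers of two in $[1,\pi k]$.

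**Proposition 1.** *If $U$ solves Opt. (3) and $p=|U|^2$, then for all $y\in\Lambda$,*

$$
\sqrt{p(y)}\le C\sum_{r\ge kD(y,X)}\frac{M(r)}{r^{\,n/2+1+\delta}}+\frac{C}{k^{1+\delta}}\sum_r\frac{M(r)}{r^{\,n/2}}.\tag{7}
$$

*Proof.* Choose $z=(y,w)\in\mathbb S$. By Lem. 2, $\sqrt{p(y)}\le\int|K(z\cdot z')|\,d\lambda(z')$, and each cap of radius $r/k$ has $\lambda$-measure at most $CM(r)k^{-n-1}$.

Group the points $z'\in\tilde X$ with $\theta:=\theta(z,z')\le\pi/2$ according to the least power of two $r\ge\max\{1,k\theta\}$. Then $1+k\theta\ge r/2$ and $kD(y,X)\le r\le\pi k$. The first case of Lem. 1 gives the first sum. Grouping the remaining points by their distance from $-z$ gives the second. ∎

## IV. Convergence in the Hausdorff Metric

### A. Arbitrary Sets of N Points

**Theorem 1.** *Let $\kappa:=2$ if $n=1$ and $\kappa:=\frac12+\frac1n$ if $n\ge2$. The following hold for Opt. (1).*

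1. *For every $\eta\in(0,1)$ there is $C_\eta$ such that, if $X\subset\Lambda$ has $N$ points and $d\ge C_\eta N^\kappa$, then every solution satisfies $D_H(X_d,X)\le\eta$.*
2. *For every sufficiently large $d$ there is a set $X\subset\Lambda$ of at most $Cd^{1/\kappa}$ points for which every solution satisfies $D_H(X_d,X)\ge1$.*

*Proof.* Here $\delta=0$. Parts 1 and 2 prove the first statement, and Parts 3 and 4 prove the second.

**Part 1 of proof:** Let $D(y,X)\ge\eta$. We show that $p(y)<1$ when $n\ne2$ and $d\ge C_\eta N^\kappa$.

A circle meets a cap of radius $r/k$ in an arc of length at most $2\pi r/k$. Since $\tilde X$ consists of $N$ circles in a sphere of dimension $n+1$,

$$M(r)\le C\min\{Nr,\ r^{n+1}\}.$$

The first term of Eq. (7) is therefore at most $C_\eta Nk^{-n/2}$. If $n=1$, the second is at most $CNk^{-1/2}$. If $n\ge3$, the second is at most

$$
\frac Ck\Big(\sum_{r\le N^{1/n}}r^{n/2+1}+N\sum_{r>N^{1/n}}r^{1-n/2}\Big)\le\frac{CN^{1/2+1/n}}{k}.
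$$

Since $\kappa\ge2/n$, both terms are less than $1/2$ when $k\ge C_\eta N^\kappa$.

**Part 2 of proof:** For $n=2$, Eq. (7) loses a logarithm, so we use the oscillation of $K$. We show that each data point contributes at most $C_\eta/k$ to Eq. (4). This gives $\sqrt{p(y)}\le C_\eta N/k$, as required.

Fix $i$ with $\lambda_i>0$. Write

$$z=(y,\rho,0),\qquad z_\phi=(x_i,\rho_i\cos\phi,\rho_i\sin\phi),$$

where $\rho=\sqrt{1-|y|^2}$ and $\rho_i=\sqrt{1-|x_i|^2}$. Then $t(\phi):=z\cdot z_\phi=y\cdot x_i+\rho\rho_i\cos\phi$ is at most $\cos\eta$. By Eq. (5), $\lambda_i\le Ck^{-3}(1+k\rho_i)$. It therefore suffices to prove

$$
\Big|\int_0^{2\pi}K(t(\phi))\,U(z_\phi)\,d\phi\Big|\le\frac{C_\eta k^2}{1+k\rho_i}.\tag{8}
$$

For $\theta\ge\eta$, Lem. 1 gives $|K(\cos\theta)|\le C_\eta k^2/(1+k(\pi-\theta))$. This proves Eq. (8) if $k\rho_i\le2$. It also proves it if $\rho\le\rho_i/2$, because then $\pi-\theta(z,z_\phi)\ge|z+z_\phi|\ge\rho_i/2$.

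In the remaining case put $\varepsilon:=1/(k\rho_i)<1/2$. The set where $|\sin\phi|\le\varepsilon$ contributes at most $C_\eta k^2\varepsilon=C_\eta k/\rho_i$.

For $n=2$ we have $Z_j=T_{j+1}'$, where $T_j$ is the Chebyshev polynomial. Hence $K=G'$, where $G(\cos\theta)=\sum_{j=1}^{k+1}\cos j\theta$, and $|G(\cos\theta)|\le1/\sin(\eta/2)$ for $\eta\le\theta\le\pi$. On the two arcs where $|\sin\phi|\ge\varepsilon$, the integrand equals

$$-\frac1{\rho\rho_i}\cdot\frac{U(z_\phi)}{\sin\phi}\cdot\frac{d}{d\phi}G(t(\phi)).$$

The form of a factor gives $|\partial_\phi U(z_\phi)|\le|U(z_\phi)|=1$. So $U(z_\phi)/\sin\phi$ has supremum and total variation at most $C/\varepsilon$ on these arcs. Integration by parts bounds their contribution by $C_\eta/(\rho\rho_i\varepsilon)\le C_\eta k/\rho_i$. This proves Eq. (8).

**Part 3 of proof:** We construct the data. Under $\mu$, the first coordinate has law $\omega$ proportional to $(1-t^2)^{(n-1)/2}dt$. Let $t_1>\dots>t_k$ and $\omega_1,\dots,\omega_k$ be the nodes and weights of its $k$-point Gauss rule. By Prop. 2(b),

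$$\omega_j\asymp j^nk^{-n-1}\ \text{ for }j\le k/2,\qquad \omega_k\asymp k^{-n-1}.$$

We choose a set $I$ of $m$ indices as follows, where $A$ is a constant and $k$ is large.

- If $n=1$, let $m=\lceil Ak^{1/2}\rceil$ and take any $m$ indices with $t_j\in[\frac14,\frac34]$.
- If $n\ge2$, let $m=\lceil Ak^{2/(n+2)}\rceil$ and $I=\{1,\dots,m\}$.

The ratio $\sum_{j\in I}\sqrt{\omega_j}\big/(k\sqrt{\omega_k})$ is at least $cmk^{-1/2}$ in the first case and $cm^{n/2+1}k^{-1}$ in the second. We may therefore fix $A$, depending only on $n$, so that

$$\frac1{2k+n}\sum_{j\in I}\sqrt{\omega_j}\ge3\sqrt{\omega_k}.\tag{9}$$

For large $k$ we also have $t_j-t_k\ge1$ for all $j\in I$.

If $n=1$, let $X=\{t_j:j\in I\}$. If $n\ge2$, let $H_j$ be the slice of $\Lambda$ with first coordinate $t_j$. For $j\in I$ it is an $(n-1)$-dimensional ball of radius $R_j=\sqrt{1-t_j^2}\le C_1m/k$, with $C_1$ depending only on $n$. Put

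$$L:=\lceil(6C_1+1)m/\log2\rceil.$$

By Prop. 4, the uniform probability measure on $H_j$ has a positive cubature rule of degree $L$ with at most $CL^{n-1}$ nodes. Let $X$ consist of these nodes, for all $j\in I$. In both cases $X$ has at most $Cm^n\le Cd^{1/\kappa}$ points.

**Part 4 of proof:** Let $p$ be any optimal polynomial for this $X$. Let $\bar p(t)$ be its mean over the slice with first coordinate $t$. Then $\bar p$ is a polynomial of degree at most $2k$, it is nonnegative on $[-1,1]$, and $\int\bar p\,d\omega=\int p\,d\mu$. We first show that

$$\bar p(t_j)\ge1-\varepsilon_k\ \text{ for }j\in I,\qquad\text{where }\varepsilon_k:=2e^{-m}\dim\Pi_k.\tag{10}$$

This is immediate for $n=1$, so let $n\ge2$. The constant $1$ is feasible, so $\int p\,d\mu\le1$. The reproducing property then gives $P:=\max_\Lambda p\le\dim\Pi_k$.

Take $\xi\in\mathbb R^{n-1}$ with $|\xi|\le R_j$, and $\zeta\in\mathbb C$ with $|\zeta|\le2$. The complex point

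$$z=\Big(t_j,\ \zeta\xi,\ \sqrt{R_j^2-\zeta^2|\xi|^2},\ 0\Big)$$

satisfies $z\cdot z=1$ and $|\operatorname{Im}z|\le3R_j$. Hence $z=e\cos(\mathrm i\psi)+e'\sin(\mathrm i\psi)$ for real orthonormal vectors $e,e'$ and some $0\le\psi\le3R_j$. Applying Prop. 3 on the great circle through $e$ and $e'$ gives

$$|p(t_j,\zeta\xi)|\le P\exp(6kR_j)\le P\exp(6C_1m).$$

By Cauchy's estimate in $\zeta$, the Taylor polynomial of degree $L$ of $\xi\mapsto p(t_j,\xi)$ differs from $p$ on $H_j$ by at most $P\exp(6C_1m)2^{-L}\le P\exp(-m)$. The cubature rule is exact for this Taylor polynomial, and $p\ge1$ at its nodes. This proves Eq. (10). Note that $\varepsilon_k$ tends to zero faster than any power of $k$.

Now apply Lem. 3 (found in the appendix) with $\ell=k$ and $a=b=(n-1)/2$. It provides a polynomial $q^*=(1-t^2)v^2$. For $x=(t,\xi)$ we have

$$q^*(t)=(1-|x|^2)v(t)^2+|\xi|^2v(t)^2,$$

so $q^*$ has the form (2). It is at least $1$ on $X$, so optimality gives $\int\bar p\,d\omega\le\int q^*d\omega\le1$.

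For large $k$, the polynomial $q:=\bar p/(1-\varepsilon_k)$ is therefore admissible in Lem. 3, with $\int q\,d\omega\le\int q^*d\omega+2\varepsilon_k$. By that lemma and Eq. (9),

$$\sqrt{\omega_k\,q(t_k)}\ge3\sqrt{\omega_k}-2\sqrt{\varepsilon_k}\ge2\sqrt{\omega_k}.$$

Thus $\bar p(t_k)\ge2$, and $X_d$ contains a point with first coordinate $t_k$. That point is at distance at least $1$ from $X$. ∎

### B. Points on a Semialgebraic Set

We next show that the number of points is irrelevant when the data lie on a set of low dimension.

**Theorem 2.** *The following hold for Opt. (1).*

1. *Let $S\subset\Lambda$ be semialgebraic of dimension $s<n/2$. For every finite $X\subset S$ and every $d\ge2$, every solution satisfies $D_H(X_d,X)\le C_S/d$.*
2. *Let $n/2\le s\le n-1$, let $S=\Lambda\cap(\mathbb R^s\times\{0\})$, and let $d$ be a positive multiple of $4$. There is a finite $F\subset S$ such that, for every finite $X$ with $F\subset X\subset S$, every solution accepts a point at distance $1$ from $S$.*

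*Proof.* **Part 1 of proof:** The set $\tilde S$ is semialgebraic of dimension at most $s+1\le(n+1)/2$. By Prop. 5, $M(r)\le C_Sr^{(n+1)/2}$. Since $D(y,X)\le2$, Eq. (7) gives

$$
\sqrt{p(y)}\le C_S\sum_{r\ge kD(y,X)}r^{-1/2}+\frac{C_S}k\sum_rr^{1/2}\le C_S\big(1+kD(y,X)\big)^{-1/2}.
$$

Hence $p(y)\ge1$ forces $D(y,X)\le C_S/d$.

**Part 2 of proof:** Let $d=4m$. Let $F$ be the nodes of a positive cubature rule of degree $d$ for the uniform probability measure on $S$.

For an optimal $p$, let $\bar p(t)$ be the mean of $p(\sqrt{1-t}\,\xi,\sqrt t\,\zeta)$, where $\xi$ is uniform in the unit ball of $\mathbb R^s$ and $\zeta$ is uniform on the unit sphere of $\mathbb R^{n-s}$. Then $\bar p$ is a polynomial of degree at most $2m$, it is nonnegative on $[0,1]$, and $\bar p(0)\ge1$. Moreover,

$$\int p\,d\mu=c\int_0^1\bar p(t)\,t^{a-1}(1-t)^b\,dt,\qquad a=\frac{n-s}2,\quad b=\frac s2 .$$

Let $R(t):=P_m^{(a,b)}(1-2t)/P_m^{(a,b)}(1)$. The Gauss–Radau rule for this weight has positive weights, is exact in degree $2m$, and has as nodes $0$ and the $m$ zeros of $R$, which lie in $(0,1)$.

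Let $x'$ denote the last $n-s$ coordinates of $x$. The polynomial $R(|x'|^2)^2$ is feasible, and its integral equals the Radau weight at $0$. Optimality therefore forces $\bar p(0)=1$ and $\bar p=0$ at the zeros of $R$. These are double zeros of $\bar p$, so $\bar p=R^2$. Since $b\ge a$,

$$\bar p(1)=\binom{m+b}{m}^2\Big/\binom{m+a}{m}^2\ge1 .$$

Hence $p(0,\zeta)\ge1$ for some unit vector $\zeta$, and this point is at distance $1$ from $S$. ∎

**Remark 1.** The case $s=0$ shows that Opt. (1) converges in the Hausdorff metric for each fixed finite set. Failure of uniform convergence for $s=n$ is contained in Thm. 1. In the appendix we show that the ball cannot be replaced by a box, and that false positives also occur far from the boundary of $\Lambda$.

### C. The Weighted Program

Both restrictions on the data disappear once $\delta$ exceeds $n/2$.

**Theorem 3.** *Fix an integer $\delta>n/2$. For every finite $X\subset\Lambda$, every $d\ge2$ and every solution $U$ of Opt. (3), the polynomial $p=|U|^2$ satisfies*

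$$p(y)\le C\big(1+d\,D(y,X)\big)^{n-2\delta}\quad\text{for all }y\in\Lambda.\tag{11}$$

*In particular, $D_H(\{x\in\Lambda:p(x)\ge1\},X)\le C/d$.*

*Conversely, for each $d$ there is a finite $X\subset\Lambda$ such that every set $Y=\{x\in\Lambda:J(x)\le0\}\supset X$ with $J\in\mathbb R_d[x]$ satisfies $D_H(Y,X)\ge1/(d+2)$.*

*Proof.* We always have $M(r)\le Cr^{n+1}$. The two terms of Eq. (7) are therefore at most $C(1+kD(y,X))^{n/2-\delta}$ and $Ck^{n/2-\delta}$. Since $D(y,X)\le2$, this gives Eq. (11), and the Hausdorff bound follows.

For the converse, take $d+3$ equally spaced points on a diameter, including its ends. Suppose $J>0$ at all $d+2$ midpoints between neighbors. Then $J$ has a zero between any two consecutive midpoints. It has $d+1$ zeros on the line and so vanishes on it, a contradiction. Hence $Y$ contains a midpoint, which is at distance $1/(d+2)$ from $X$. ∎

The rate $1/d$ can also be reached without optimization, by uniformly approximating the distance function. Thm. 3 shows that every minimizer of Opt. (3) reaches it, with no threshold to tune. Because its constants do not depend on the data, it extends to infinite sets.

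**Corollary 1** (Outer approximation of obstacles). *Fix an integer $\delta>n/2$. There are $c,C>0$ with the following property. Let $E\subset\frac12\Lambda$ be compact, let $X\subset E$ be finite with $D_H(X,E)\le c/d$, and let $p$ be as in Thm. 3. Then $Y:=\{x\in\Lambda:p(x)\ge\frac12\}$ contains $E$, and $D_H(Y,E)\le C/d$.*

*Proof.* By Eq. (11), $0\le p\le C$ on $\mathbb S$. By Prop. 3, $p$ is $Cd$-Lipschitz on $\mathbb S$, and hence on $\frac12\Lambda$. For small $c$ this gives $p\ge\frac12$ on $E$. The distance bound follows from Eq. (11). ∎

For a Minkowski sum $E=A\oplus B$, one may take $X$ to be the sum of finite $c/(2d)$-nets of $A$ and $B$.

## V. Conclusion

We have determined when the $L^1$ SOS approximation of discrete points on a ball is accurate in the Hausdorff metric. In the worst case it needs degree of order $N^2$ on the line and $N^{1/2+1/n}$ in higher dimensions. It converges uniformly on semialgebraic sets of dimension below $n/2$, and this threshold is sharp. Reweighting the objective gives the optimal uniform rate for all data. The constants in these bounds have not been optimized.

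## References

[1] M. Jones, "Sublevel set approximation in the Hausdorff and volume metric with application to path planning and obstacle avoidance," arXiv:2303.06778, 2023.

[2] D. Henrion, J. B. Lasserre, and C. Savorgnan, "Approximate volume and integration for basic semialgebraic sets," *SIAM Review*, vol. 51, 2009.

[3] F. Dabbene, D. Henrion, and C. Lagoa, "Simple approximations of semialgebraic sets and their applications to control," *Automatica*, vol. 78, 2017.

[4] J. B. Lasserre and E. Pauwels, "The empirical Christoffel function with applications in data analysis," *Adv. Comput. Math.*, vol. 45, 2019.

[5] M. T. Vu, F. Bachoc, and E. Pauwels, "Rate of convergence for geometric inference based on the empirical Christoffel function," arXiv:1910.14458.

[6] Y. Xu, "Orthogonal polynomials and cubature formulae on spheres and on balls," *SIAM J. Math. Anal.*, vol. 29, 1998.

[7] M. A. Pinsky, "Pointwise Fourier inversion and related eigenfunction expansions," *Comm. Pure Appl. Math.*, vol. 47, 1994.

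[8] A. Bonami and J.-L. Clerc, "Sommes de Cesàro et multiplicateurs des développements en harmoniques sphériques," *Trans. Amer. Math. Soc.*, vol. 183, 1973.

[9] L. Slot, "Sum-of-squares hierarchies for polynomial optimization and the Christoffel–Darboux kernel," *SIAM J. Optim.*, vol. 32, 2022.

[10] B. Schölkopf, J. Platt, J. Shawe-Taylor, A. Smola, and R. Williamson, "Estimating the support of a high-dimensional distribution," *Neural Computation*, vol. 13, 2001.

[11] M. Reimer, "Hyperinterpolation on the sphere at the minimal projection order," *J. Approx. Theory*, vol. 104, 2000.

[12] R. Bojanic and R. DeVore, "On polynomials of best one sided approximation," *Enseign. Math.*, vol. 12, 1966.

[13] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[14] C. Bayer and J. Teichmann, "The proof of Tchakaloff's theorem," *Proc. Amer. Math. Soc.*, vol. 134, 2006.

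[15] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834. Springer, 2004.

## VI. Appendix

### A. Polynomial Approximation at Gauss Nodes

Fix $a,b\ge0$, and let $\omega$ be the probability measure on $[-1,1]$ proportional to $(1-t)^a(1+t)^bdt$. Let $t_1>\dots>t_\ell$ and $\omega_1,\dots,\omega_\ell$ be the nodes and weights of its $\ell$-point Gauss rule. Put $\nu:=2\ell+a+b+1$.

Given $I\subset\{1,\dots,\ell-1\}$, call $q\in\mathbb R_{2\ell}[t]$ *admissible* if $q\ge0$ on $[-1,1]$ and $q(t_j)\ge1$ for all $j\in I$. The next lemma shows that, for a nearly optimal $q$, the effects of the data at the last node add up without cancellation.

**Lemma 3.** *There is an admissible $q^*=(1-t^2)v^2$, with $\deg v\le\ell-1$ and $\int q^*d\omega\le1$, such that every admissible $q$ with $\int q\,d\omega\le\int q^*d\omega+\varepsilon$ satisfies*

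$$\sqrt{\omega_\ell\,q(t_\ell)}\ge\frac1\nu\sum_{j\in I}\sqrt{\omega_j}-\sqrt{2\varepsilon}.$$

*Proof.* Let $\Omega:=\prod_j(t-t_j)$ and $H:=\int\Omega^2d\omega$. If $q_{2\ell}$ is the coefficient of $t^{2\ell}$ in $q$, applying the Gauss rule to $q-q_{2\ell}\Omega^2$ gives

$$\int q\,d\omega=\sum_j\omega_jq(t_j)+q_{2\ell}H .$$

By Lukács' theorem [13, Thm. 1.21.1], $q=u^2+(1-t^2)v^2$ with $\deg u\le\ell$ and $\deg v\le\ell-1$. By Lagrange interpolation, $q_{2\ell}\ge-\big(\sum_jv(t_j)/\Omega'(t_j)\big)^2$.

Put $\beta_j:=\sqrt{\omega_jq(t_j)}$. The formula for $\omega_j$ in Prop. 2(b) gives $\sqrt H\,|v(t_j)/\Omega'(t_j)|\le\beta_j/\sqrt\nu$. Hence

$$\int q\,d\omega\ge\Phi(\beta):=\sum_j\beta_j^2-\frac1\nu\Big(\sum_j\beta_j\Big)^2.\tag{12}$$

Every $\beta\in[0,\infty)^\ell$ arises from a polynomial attaining equality. Indeed, take $u=0$ and let $v$ interpolate the values $\operatorname{sign}(\Omega'(t_j))\,\beta_j/\sqrt{\omega_j(1-t_j^2)}$.

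Since $\nu\ge2\ell$, the quadratic form $\Phi$ satisfies $\Phi(\beta)\ge\frac12|\beta|^2$. It therefore has a unique minimizer $\beta^*$ on the convex set

$$\mathcal C:=\{\beta\in\mathbb R^\ell:\beta_j\ge\sqrt{\omega_j}\text{ for }j\in I\}.$$

Taking absolute values of the coordinates does not increase $\Phi$, so $\beta^*\ge0$. Let $q^*$ be the corresponding polynomial attaining equality in Eq. (12). Then $\int q^*d\omega=\Phi(\beta^*)\le\sum_{j\in I}\omega_j\le1$.

The last coordinate is unconstrained, so stationarity gives

$$\beta^*_\ell=\frac1\nu\sum_j\beta_j^*\ge\frac1\nu\sum_{j\in I}\sqrt{\omega_j}.$$

Finally, optimality of $\beta^*$ gives $\Phi(\beta)\ge\Phi(\beta^*)+\frac12|\beta-\beta^*|^2$ on $\mathcal C$. For $q$ as in the statement, Eq. (12) then yields $|\beta-\beta^*|\le\sqrt{2\varepsilon}$. ∎

### B. Counterexamples: When Distant Points Are Accepted

The program in [1] also allows $\Lambda$ to be a box inside a ball of radius $R$, with $R^2-|x|^2$ in place of $1-|x|^2$. In that setting Hausdorff convergence can fail for a single data point.

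**Counterexample 1** (The shape of the domain matters). Let $\Lambda=[-1,1]^2$, $R\ge\sqrt2$, $X=\{0\}$ and $d=4m$. Integrate against the uniform probability measure on the square, and let $\mathcal K$ be the reproducing kernel of $\mathbb R_{2m}[x]$. For $u\in\mathbb R_{2m}[x]$ we have $\int u^2\ge u(0)^2/\mathcal K(0,0)$, with equality only for multiples of $\mathcal K(\cdot,0)$.

Let $g:=1-|x|^2/R^2$, and let $v\in\mathbb R_{2m-1}[x]$ be nonzero. Its even part $v_e$ has degree at most $2m-2$. Since $g$ is even and $0<g<1$ almost everywhere,

$$\int gv^2>\int(gv_e)^2\ge v(0)^2/\mathcal K(0,0).$$

Hence the unique optimum is $p=\mathcal K(\cdot,0)^2/\mathcal K(0,0)^2$.

The Legendre polynomials satisfy $\sum_j(4j+1)P_{2j}(0)\zeta^j=(1-\zeta)(1+\zeta)^{-3/2}$. So $\mathcal K((1,1),0)$ is the coefficient of $\zeta^m$ in $(1-\zeta)(1+\zeta)^{-3}$, which is $(-1)^m(m+1)^2$. Also

$$\mathcal K(0,0)=\sum_{i+j\le m}c_ic_j,\qquad c_j:=(4j+1)P_{2j}(0)^2\to4/\pi,$$

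so $\mathcal K(0,0)\sim8m^2/\pi^2$. Therefore $p(1,1)\to\pi^4/64>1$. By symmetry, all four corners lie in $X_d$ for every large $m$.

**Counterexample 2** (False positives occur in the interior). Let $\Lambda$ be the unit ball, $n\ge3$ and $d=4\ell$. Under $\mu$, the variable $t=2|x|^2-1$ has the law $\omega$ of Lem. 3 with $a=0$ and $b=n/2-1$.

Let $I$ consist of $A$ indices with $|t_j|\le\frac12$. By Prop. 2(b), $\omega_j\asymp\ell^{-1}$ on $I$ and $\omega_\ell\asymp\ell^{-n}$. So for a large constant $A$ and all large $\ell$,

$$\frac1\nu\sum_{j\in I}\sqrt{\omega_j}\ge cA\ell^{-3/2}\ge2\sqrt{\omega_\ell}.$$

Let $X$ consist of the nodes of positive cubature rules of degree $d$ on the spheres $\{2|x|^2-1=t_j\}$, $j\in I$. The polynomial $q^*(2|x|^2-1)$ is feasible, because $1-t^2=4|x|^2(1-|x|^2)$.

For any optimal $p$, Lem. 3 with $\varepsilon=0$ now applies to the spherical mean of $p$. It shows that this mean is at least $4$ at $t_\ell=-1+O(\ell^{-2})$. Thus the data lie in the shell $\frac12\le|x|\le\frac{\sqrt3}2$, while $X_d$ contains a point within $O(1/d)$ of the center.

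### C. Miscellaneous Results

**Proposition 2** (Jacobi polynomials [13, §4.1, Thms. 7.32.2 and 8.9.1, §15.3]). *Fix $a,b\ge0$. The following hold for $\ell\ge1$, with constants depending on $a$ and $b$.*

*(a) We have $P_\ell^{(a,b)}(1)=\binom{\ell+a}{\ell}\asymp\ell^a$ and $P_\ell^{(a,b)}(-t)=(-1)^\ell P_\ell^{(b,a)}(t)$. For $0\le\theta\le\pi/2$,*

$$|P_\ell^{(a,b)}(\cos\theta)|\le C\ell^a(1+\ell\theta)^{-a-1/2}.$$

*(b) In the notation of Lem. 3 and its proof, $\arccos t_j=(j\pi+O(1))/\ell$ and*

$$
\omega_j=\frac{\nu H}{(1-t_j^2)\,\Omega'(t_j)^2}\asymp\frac1\ell\Big(\frac j\ell\Big)^{2a+1}\Big(\frac{\ell+1-j}\ell\Big)^{2b+1}.
$$

**Proposition 3** (Bernstein's inequalities). *If $T$ is a trigonometric polynomial of degree at most $\ell$ and $|T|\le P$ on $\mathbb R$, then $|T'|\le\ell P$ on $\mathbb R$, and $|T(\mathrm i\psi)|\le P\exp(\ell|\psi|)$ for all real $\psi$.*

**Proposition 4** (Tchakaloff's theorem [14]). *A compactly supported probability measure on $\mathbb R^m$ has a cubature rule that is exact in degree $L$, has positive weights, and uses at most $\binom{L+m}{m}$ nodes, all in its support.*

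**Proposition 5** (Covering semialgebraic sets [15, Ch. 5]). *Let $A$ be a bounded semialgebraic set of dimension at most $s$. For $0<\varepsilon\le R$, the intersection of $A$ with any ball of radius $R$ can be covered by at most $C_A(R/\varepsilon)^s$ balls of radius $\varepsilon$.*
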